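\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Finitely parameterized cavity distributions\\ in symmetric pairwise models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, in two settings, which models with a strictly positive symmetric pair potential have cavity distributions that are described exactly by a number of continuous parameters independent of the graph. For a fixed bounded continuous potential on a path-connected state space, with varying observations on trees, this happens precisely when the model reduces to a Gaussian one. For every other such model that is smooth, the number of parameters grows at least linearly along a sequence of trees. For the pair cavity distributions used in loop corrections, with varying weak couplings and an exponentially integrable interaction on an arbitrary state space, it happens precisely when the model reduces to an independent product of a finite-state model and a Gaussian model. Both classifications allow arbitrary degrees. The first already holds at maximum degree three if the potential is smooth and defines an injective integral operator.
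\end{abstract}

\section{Introduction}
A message passing algorithm exchanges functions, and an exact implementation has to store each of them as a finite list of numbers. Two situations in which this is possible are familiar. Variables with finitely many states have tables as messages, and Gaussian models have means and variances \cite{WF}. For other models one resorts to projections, as in expectation propagation (EP) \cite{Minka}, or to particles \cite{NBP}. Behind these methods lies the belief that there is no third exactly tractable situation. We are not aware of a proof, or even a precise formulation, of this belief.

The question becomes more pressing for loop corrections to belief propagation (BP). These work with cavity distributions, the joint laws of the neighbors of a deleted variable \cite{MR,MK}. Wemmenhove and Kappen \cite{WK} carried the method over to continuous variables. They found exact equations for Gaussian models, where means and covariances specify the cavity distributions, and they attributed this exactness to Gaussianity. For nonlinear models they kept the Gaussian parameterization as an approximation. This leaves open whether some other finite parameterization would be exact for some other continuous model.

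The closest earlier results come from statistics and filtering. For regular families, a sufficient statistic of bounded dimension forces an exponential family \cite{Koopman,BNP}. Analogous necessary conditions hold for finite-dimensional filters \cite{Sawitzki,FR}, and the joint laws whose conditionals lie in given exponential families are known \cite{AS}. These results do not single out the Gaussian, and there are nonlinear diffusions with finite-dimensional filters \cite{Benes}. In graph theory, finite-state partition functions have been characterized by gluing graphs at marked vertices \cite{FLS}. The dimension counted there is that of the span of the partition functions, whereas we will need the span of their logarithms.

In this paper we prove two classification theorems for symmetric pairwise models. The first concerns BP with one fixed continuous potential, and only models that reduce to Gaussian ones survive. The second concerns pair cavity distributions at weak coupling on any state space, and only those that reduce to a product of a finite-state and a Gaussian model survive. In both proofs the passage to an exponential family follows the classical argument for sufficient statistics. The new part is the identification of the family, which uses the fact that the same variables send and receive the messages. We then apply the results to the nonlinear models of \cite{WK}.

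\section{General ideas}
\subsection{Model introduction}
Let $(X,\nu)$ be a probability space, where $\nu$ includes the single-variable potential, and let $U:X\times X\to\R$ be symmetric and measurable. On a finite simple graph $G$ with couplings $J_{jk}$ we consider
\begin{equation}
P(d\sigma)=Z^{-1}\prod_i\nu(d\sigma_i)\prod_{jk\in G}\exp\left[J_{jk}U(\sigma_j,\sigma_k)\right].
\end{equation}
The models of \cite{WK} have $X=\R$ and $U(x,x')=xx'$. We use a single $\nu$ and a single $U$. A lower bound for this class holds for every class that contains it.

Any marginal of a graph is a cavity distribution of a larger graph, obtained by attaching one new vertex to the variables in question. It is therefore enough to study marginals. Their dependence on the input will be considered in two settings.
\begin{itemize}
\item[(A)] \emph{Fixed potentials and varying observations.} Here $X$ is a path-connected separable metric space, $\nu$ is a Borel measure of full support, and $U$ is continuous and bounded above. All couplings equal one, and we write $\psi=e^U$. The graph is a rooted tree, and some leaves other than the root are observed, with values $y\in X^k$. We study the conditional law $p_y$ of the root.
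\item[(B)] \emph{Varying weak couplings and no observations.} Here $(X,\nu)$ is arbitrary and $\iint e^{\delta|U|}d\nu\,d\nu<\infty$ for some $\delta>0$. The graph is arbitrary and has two marked vertices. We study their joint law $p_J$ for $J$ in $B_G=\{J:\sum_e|J_e|<\delta\}$.
\end{itemize}
In setting (A) we call the model \emph{smooth} if $X$ is a smooth manifold, $\psi$ is $C^1$, and $\partial_y\psi(x,y)$ is bounded uniformly in $x$ and locally uniformly in $y$. We call it \emph{injective} if the operator
\[
\Psi f(x)=\int\psi(x,z)f(z)\,\nu(dz)
\]
is injective on $L^\infty(\nu)$.

\subsection{Counting parameters}
We say that a family $(p_\theta)_{\theta\in\Theta}$ of distributions \emph{has $D$ parameters} if there is a continuous map $S:\Theta\to\R^D$ such that $S(\theta)=S(\theta')$ implies $p_\theta=p_{\theta'}$. Nothing is assumed about how $p_\theta$ is recovered from $S(\theta)$, and both $S$ and the recovery may depend on the graph. The definition covers moments, cumulants and mixture parameters whenever they depend continuously on the input. It is the notion used for nonlinear widths \cite{DHM}.

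Suppose that $\Theta$ is a manifold and that $p_\theta$ has a density proportional to $\phi_\theta>0$, where $\theta\mapsto\phi_\theta$ is $C^1$ into $L^1$. Put
\begin{equation}
\cE_\theta=\operatorname{span}\{1,\ \partial_1\log\phi_\theta,\ \partial_2\log\phi_\theta,\dots\},
\end{equation}
and call $\dim\cE_\theta-1$ the \emph{rank} at $\theta$.

\begin{lemma}\label{rank}
If the rank at some point is $n$, the family needs at least $n$ parameters. Moreover, any encoding with $L^1$ error $\epsilon$, continuous or not, needs $n\log_2(1/\epsilon)-O(1)$ bits as $\epsilon\to0$.
\end{lemma}
\begin{proof}
Since $\partial p=p\,(\partial\log\phi-\int p\,\partial\log\phi)$, the derivative of $\theta\mapsto p_\theta$ has rank $n$. This map is therefore bi-Lipschitz on some $n$-dimensional ball. A parameter map $S$ is injective on that ball, so $D\ge n$ by invariance of domain. Packing the ball gives the second claim.
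\end{proof}

We will often use that a finite-dimensional space of functions is closed under pointwise limits, and likewise under almost everywhere limits when functions are identified modulo null sets.

\subsection{The two classifications}
When we speak of the law of a variable ``under'' a measure, we mean that the measure is finite and has been normalized. The case $r=0$ is allowed in both theorems.

\begin{theorem}\label{thmA}
In setting (A) the following are equivalent.
\begin{itemize}
\item[(i)] There is a $D$ such that $(p_y)$ has $D$ parameters on every tree.
\item[(ii)] There are continuous functions $u:X\to\R$ and $g:X\to\R^r$ and a symmetric matrix $M$ such that
\begin{equation}\label{formA}
U(x,x')=u(x)+u(x')+g(x)^TMg(x'),
\end{equation}
and $g$ is Gaussian under $e^{nu}\nu$ for every integer $n\ge1$.
\end{itemize}
If the model is smooth and (ii) fails, there are a constant $c>0$ and trees with arbitrarily large numbers $N$ of vertices that need at least $cN$ parameters. If it is also injective, these trees can be taken to have bounded degree, and no fixed number of parameters suffices for all trees of maximum degree three.
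\end{theorem}

\begin{theorem}\label{thmB}
In setting (B) the following are equivalent.
\begin{itemize}
\item[(i)] There is a $D$ such that, for every graph $G$ with two marked vertices, $(p_J)$ has $D$ parameters on some nonempty open subset of $B_G$.
\item[(ii)] There are measurable functions $u:X\to\R$, $g:X\to\R^r$ and $a:X\to\{1,\dots,q\}$, and symmetric matrices $W$ and $M$, such that almost everywhere
\begin{equation}\label{formB}
U(x,x')=u(x)+u(x')+W_{a(x)a(x')}+g(x)^TMg(x'),
\end{equation}
and, for all $\tau$ near $0$, $g$ is Gaussian and independent of $a$ under $e^{\tau u}\nu$.
\end{itemize}
\end{theorem}

The conditions (ii) are what we mean by reducing to a Gaussian model, or to a product of a finite-state and a Gaussian model. The terms $u$ can be absorbed in the single-variable potentials. The $g(\sigma_i)$ then form a Gaussian model, the $a(\sigma_i)$ form an independent finite-state model, and given these the $\sigma_i$ are independent.

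\section{Gaussian and finite-state cavity distributions}\label{suff}
We first check that (ii) implies (i) in both theorems.

In setting (A), let $m_T(x;y)$ be the product of all pair potentials of a rooted tree $T$, with the root fixed at $x$, integrated over the other unobserved vertices. It is positive, bounded and jointly continuous, and $p_y\propto m_T(\cdot\,;y)\,\nu$. If (\ref{formA}) holds and the root has degree $n$, we claim that
\begin{equation}
\log m_T(x;y)=nu(x)+Q_T(g(x))+s_T(y)\cdot g(x)+c_T(y),
\end{equation}
with $Q_T$ quadratic and $s_T$ continuous. Indeed, by induction a child of degree $n'$ contributes, up to a factor independent of $x$,
\[
e^{u(x)}\int\exp\left[Q(g(z))+(s+Mg(x))\cdot g(z)\right]e^{n'u(z)}\nu(dz).
\]
This is a convergent Gaussian integral, so its logarithm is quadratic in $s+Mg(x)$. An observed child contributes $\psi(x,y_j)$, which also has the required form. Hence the $r$ parameters $s_T(y)$ suffice.

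In setting (B), put $\tau_i=\sum_jJ_{ij}$. For small $J$ the marginal of $d$ variables has a density proportional to
\[
\exp\Big[\sum_{j=1}^d\tau_ju(x_j)\Big]\;H\big(a(x_1),\dots,a(x_d)\big)\;\exp Q\big(g(x_1),\dots,g(x_d)\big),
\]
where $H$ is a table and $Q$ is quadratic. The law of $(a,g)$ under $e^{\tau u}\nu$ is continuous in $\tau$. So the Gaussian integrals converge for small $J$, and $H$ and $Q$ depend continuously on $J$. Thus $d+q^d+dr(dr+3)/2$ parameters suffice, whatever the size of the graph.

\section{Belief propagation with fixed potentials}
In this section we complete the proof of Theorem \ref{thmA}.

\subsection{The span of the messages}
Let $\cL_T$ be the span of the constants and of all differences
\[
\log m_T(\cdot\,;y)-\log m_T(\cdot\,;y').
\]
\emph{Joining} trees means identifying their roots. Messages then multiply, and the spaces $\cL_T$ add. We call $T$ \emph{full} if $\cL_T$ has a finite basis $1,\xi_1,\dots,\xi_n$ and
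\begin{equation}\label{full}
\log m_T(x;y)=b(x)+c(y)+s(y)\cdot\xi(x),
\end{equation}
where the range of $s$ contains an open ball $O\subset\R^n$. By changing $b$ we can center $O$ at the origin.

\begin{lemma}\label{copies}
If $\dim\cL_T\ge n+1$, a join of sufficiently many copies of $T$ needs at least $n$ parameters. If $\dim\cL_T=n+1$, this join is full.
\end{lemma}
\begin{proof}
We may assume $n\geq1$. Choose $y^0,\dots,y^n$ such that the functions $\xi_j=\log m_T(\cdot\,;y^j)-\log m_T(\cdot\,;y^0)$, $1\le j\le n$, are linearly independent modulo constants. There is a linear map $\pi$ into $\R^n$, built from finitely many point evaluations, with $\pi1=0$ and $\pi\xi_j=e_j$.

Join $n$ groups of $K$ copies of $T$, and call the resulting message $m$. As $t_j$ runs from $0$ to $K$, move the observations of the copies in group $j$, one copy after another, from $y^0$ to $y^j$ along a fixed path. This defines a continuous input $y(t)$ for $t\in[0,K]^n$. The map
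\[
R(t)=\pi\big[\log m(\cdot\,;y(t))-\log m(\cdot\,;y(0))\big]
\]
is continuous. It satisfies $|R(t)-t|\le C$ with $C$ independent of $K$, because at most one copy per group is in transit.

Take $K>2C$ and consider the ball inscribed in the cube. Antipodal points of its boundary have different values of $R$. They therefore have different root distributions, since messages are continuous and $\nu$ has full support. By the Borsuk--Ulam theorem, $n-1$ parameters cannot suffice.

If $t_*$ is within distance $K/2-C$ of the center, then $t\mapsto t_*+t-R(t)$ maps the ball into itself. By Brouwer's theorem, $t_*$ lies in the range of $R$. When $\dim\cL_T=n+1$, this says that the join is full.
\end{proof}

\subsection{A finite span forces Gaussian messages}
We treat two classes of trees at once. In the class of all trees, a \emph{branch} is any rooted tree. In the class of trees of maximum degree at most three, a \emph{branch} is a rooted tree of the class whose root has degree one. In either case, joining three branches gives a tree of the class, and moving the root of such a tree to an observed leaf gives a branch.

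\begin{proposition}\label{key}
Suppose that for every branch $T$ there is a full branch $T'$ with $\cL_T\subset\cL_{T'}$. Then (\ref{formA}) holds with continuous $u$ and $g$ and with $e^u$ bounded, and $g$ is a nondegenerate Gaussian under $e^{nu}\nu$ for every degree $n\ge1$ that occurs in the class. The components of $g$ are linear combinations of constants and of the functions $U(\cdot\,,x')$.
\end{proposition}
\begin{proof}
Let $T$ be a full branch, written as in (\ref{full}), and let $h$ be the message of any branch with its observations frozen. Join this branch to two copies of $T$, with observations $y$ and $y'$, and integrate over the common root. The resulting partition function satisfies
\begin{equation}\label{glue}
\log Z(y,y')=c(y)+c(y')+F\big(s(y)+s(y')\big),\qquad F(s)=\log\int e^{2b+s\cdot\xi}\,h\,d\nu.
\end{equation}
The function $F$ is convex. It is finite, and hence analytic, on $O+O$.

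\emph{Step 1: $F$ satisfies a differential equation in every direction.}
Let $j$ be an observed leaf of the first copy. Moving the root to $j$ gives a branch whose message is $Z$. Its space $\cL_j$ is finite-dimensional. As a function of $y_j$, the function $\log Z$ lies in a fixed coset $b_j+\cL_j$, whatever the other observations are.

A function that lies in a fixed finite-dimensional space in each variable separately lies in the tensor product of these spaces, as one sees by interpolating in one variable at a time. So the functions $y\mapsto\log Z(y,y')$ span a finite-dimensional space. By (\ref{glue}), so do the functions $s\mapsto F(s+s')$ on $O$, for $s'\in O$.

Differentiating at $s'=0$ shows that this last space contains all derivatives of $F$. For every vector $v$, the function $\lambda\mapsto F(\lambda v)$ therefore satisfies a nontrivial homogeneous linear differential equation with constant coefficients near $0$. Consequently the cumulant generating function of $v\cdot\xi$ under $e^{2b}h\nu$ is, near $0$, an exponential polynomial $\sum_kP_k(\lambda)e^{\omega_k\lambda}$.

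\emph{Step 2: a function in the space of any branch is constant if it is bounded below.}
Such a function $f$ lies in the space of a full branch, so Step 1 applies to it. The support of its law is the closure of $f(X)$, which is an interval. By Lemma \ref{gap} in the appendix, $f$ is constant.

\emph{Step 3: $F$ is quadratic.}
Let $v\in O$, and choose inputs $y'_+,y'_0,y'_-$ at which $s$ takes the values $v,0,-v$. By convexity,
\[
\Delta(y)=F(s(y)+v)-2F(s(y))+F(s(y)-v)\ \ge\ 0.
\]
By (\ref{glue}), $\Delta(y)$ differs by a constant from
\[
\log Z(y,y'_+)-2\log Z(y,y'_0)+\log Z(y,y'_-).
\]
The coefficients sum to zero, so $\Delta$ lies in $\cL_j$ as a function of $y_j$. By Step 2 it does not depend on $y_j$. This holds for every $j$, so $\Delta$ is constant.

Letting $v\to0$, we find that the Hessian of $F$ is constant on $O$. Hence $\xi$ is Gaussian under $e^{2b}h\nu$. It is nondegenerate, because $1,\xi_1,\xi_2,\dots$ are linearly independent continuous functions and $\nu$ has full support.

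\emph{Step 4: the form of the potential.}
Fix $x_0\in X$ and put $u(x)=U(x,x_0)-U(x_0,x_0)/2$, so that $e^u$ is bounded. A single edge with an observed leaf is a branch. Therefore the symmetric kernel $U(x,x')-u(x)-u(x')$ has finite rank. Let $g_1,\dots,g_r$ be a basis of the span of its sections. These functions vanish at $x_0$, and (\ref{formA}) holds with $M$ symmetric and invertible.

Choose the full branch $T$ so that $\cL_T$ contains the $g_i$. We apply Step 3 with the two messages
\begin{align*}
h_1(x)&=\psi(x,x_0)\ \propto\ e^{u(x)},\\
h_2(x)&=\int\psi(x,z)\,\psi(z,x_0)^{n-1}\nu(dz)\ \propto\ e^{u(x)}\,\Phi_n(Mg(x)),
\end{align*}
where $\Phi_n(s)=\int e^{nu+s\cdot g}d\nu$. Under both $e^{2b}h_1\nu$ and $e^{2b}h_2\nu$, the vector $g$ is a nondegenerate Gaussian. The ratio of the two densities is proportional to $\Phi_n(M\,\cdot)$. So $\log\Phi_n$ equals a quadratic polynomial Lebesgue almost everywhere, and by convexity everywhere. Thus $g$ is Gaussian under $e^{nu}\nu$, and it is nondegenerate as in Step 3.
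\end{proof}

\subsection{Growth of the number of parameters}\label{growth}
\begin{proof}[Proof of Theorem \ref{thmA}]
If every $\cL_T$ is finite-dimensional, then Lemma \ref{copies} and Proposition \ref{key} give (ii). By Lemma \ref{copies} this is the case when (i) holds. Together with Section \ref{suff}, this proves the equivalence.

Now let the model be smooth and suppose that (ii) fails. Then some $\cL_T$ is infinite-dimensional. By dominated convergence, messages are $C^1$ in the observations, with derivatives that are bounded and continuous in $x$. The spaces $\cE_y$ of the tree $T$ cannot all lie in one finite-dimensional space, since integration along paths would put $\cL_T$ in that space too. Join $n$ copies of $T$ and choose their observations successively, each time so that the sum of the spaces $\cE_y$ grows. The rank is then at least $n$, and the tree has at most $n|T|$ vertices. Lemma \ref{rank} gives the linear bound.

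Suppose from now on that the model is also injective. Attaching a new root by one edge replaces a message $m$ by $\Psi m$. The operator $\Psi$ maps $\operatorname{span}\{m,\partial m\}$ bijectively onto $\operatorname{span}\{\Psi m,\partial\Psi m\}$, so the rank is unchanged. We may therefore alternate between attaching a new root and joining a further copy of $T$ that raises the rank. This gives rank at least $n$ with $n|T|$ vertices and bounded degree.

Finally, suppose that $D$ parameters suffice on all trees of maximum degree three. Among the branches of this class and their inputs, choose $(T_0,y_0)$ of maximal rank, and call its space $\cE$. Take any branch $T$ and input $y$, join $T$ to $T_0$, and attach a new root. The result is a branch of rank $\dim(\cE+\cE_y)-1$. Maximality gives $\cE_y\subset\cE$, and integration gives $\cL_T\subset\cE$.

In particular $\cL_{T_0}$ is finite-dimensional, so it contains the derivatives that span $\cE$, and $\cL_{T_0}=\cE$. The map $s$ in (\ref{full}) is then a submersion at $y_0$, and $T_0$ is full. Proposition \ref{key} yields (\ref{formA}), with $g$ Gaussian for $n=1,2,3$.

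It remains to treat the other $n$. For bounded measurable $f$, equation (\ref{formA}) shows that $\Psi$ annihilates $f-\E[f\mid g]$, where the conditional expectation is taken under $e^u\nu$. By injectivity, $f$ is almost everywhere a function of $g$. Taking $f=\arctan u$, the same is true of $u$. Comparing $n=1$ with $n=2$ now shows that $u$ is a quadratic polynomial in $g$. Since $e^u$ is bounded, $g$ is Gaussian under $e^{nu}\nu$ for every $n\geq1$. This contradicts the failure of (ii).
\end{proof}

\section{Loop corrections on a general state space}
We now prove that (i) implies (ii) in Theorem \ref{thmB}. Without observations, single-variable cavity distributions may carry no information. In the XY model without a field, for example, they are uniform on every graph. We will see that pair cavity distributions on graphs with loops reveal the structure of the model even then.

\subsection{The span of the cavity cumulants}
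Let $Z_G(x,x';J)$ be the partition function with the marked variables fixed at $x$ and $x'$, and write $U_e$ for the value of $U$ on edge $e$. For $J\in B_G$ we have
\[
\exp\Big[\sum_e|J_eU_e|\Big]\le1+\sum_ee^{\delta|U_e|}.
\]
So $Z_G$ is analytic on $B_G$, both as an $L^1$-valued function and for almost every $(x,x')$. The rank is detected by minors of matrices $(\int f_l\,\partial_ep_J)$ with bounded test functions $f_l$, and these minors are analytic. The maximal rank is therefore attained on a dense subset of $B_G$. By (i) and Lemma \ref{rank}, the rank is at most $D$ everywhere in $B_G$.

Let $\cV$ be the span of the constants and of all Taylor coefficients at $J=0$ of $\log Z_G(x,x';J)$, over all graphs whose marked vertices are not adjacent. Up to factorials these coefficients are joint cumulants of the $U_e$ given $(x,x')$, so they are square integrable. We claim that
\begin{equation}\label{dimV}
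\dim\cV\le D+1.
\end{equation}
Consider the functions $\partial_e\log Z_G(\cdot\,,\cdot\,;J)$ for all such graphs and all $J$ with $\sum_e|J_e|<\delta/(D+1)$. If $D+1$ of them were independent modulo constants, we could glue the corresponding graphs at their marked vertices. The logarithms of the partition functions would add, and the rank would exceed $D$. So these functions and the constants span a space of dimension at most $D+1$. This space also contains all higher derivatives at $J=0$, which proves (\ref{dimV}).

\subsection{The interaction has finite rank}
Write $U(x,x')=u(x)+u(x')+\bar U(x,x')$, where $\bar U$ has mean zero in each variable. Take a path of $k\ge2$ edges between the marked vertices. The coefficient of $J_1\cdots J_k$ is the joint cumulant
\[
\kappa\big(U(x,z_1),U(z_1,z_2),\dots,U(z_{k-1},x')\big),
\]
with the $z_l$ independent of law $\nu$. Expand it multilinearly.

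If an inner edge is replaced by a term $u$, the arguments split into two independent groups and the cumulant vanishes. If an end edge is replaced by a term $u$, the result is independent of $x$ or of $x'$. In the remaining term every edge carries $\bar U$. There, each nonempty proper subproduct has mean zero, because some $z_l$ occurs in it exactly once. This term thus equals the mean of the whole product, which is the kernel of the operator power $\bar U^k$.

Centering the elements of $\cV$ in both variables therefore produces all $\bar U^k$ with $k\ge2$. By (\ref{dimV}), the compact self-adjoint operator $\bar U$ satisfies a nontrivial polynomial equation, and so it has finite rank. Hence
\[
\bar U(x,x')=\xi(x)^TK\xi(x'),
\]
where $\xi_1,\dots,\xi_p$ are centered and orthonormal and $K$ is symmetric and invertible. Introduce the vectors $\eta=(K\xi,1)$ and $\chi=(\xi,u)$ in $\R^{p+1}$. Then
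\begin{equation}\label{eta}
U(x,x')=u(x)+\eta(x)\cdot\chi(x').
\end{equation}
The components of $\eta$ are linearly independent in $L^2(\nu)$. Thus $\eta(z_1),\dots,\eta(z_{p+1})$ is a basis of $\R^{p+1}$ for a set of $\bz=(z_1,\dots,z_{p+1})$ of positive measure. Since $U(z,\cdot)$ has an exponential moment for almost every $z$, it follows from (\ref{eta}) that $\chi$ has one too. So
\[
F(s)=\log\int e^{s\cdot\chi}d\nu=\sum_{n\ge1}F_n(s)
\]
is analytic near $0$, where $F_n$ is homogeneous of degree $n$.

\subsection{Loops in place of observations}
Let $\cN$ be the span of the polynomials $F_n$ and of all their partial derivatives of all orders.

\begin{lemma}\label{restrict}
The functions $x\mapsto P(\eta(x))$ with $P\in\cN$ form a finite-dimensional subspace of $L^2(\nu)$.
\end{lemma}
\begin{proof}
Attach a vertex to $x,z_1,\dots,z_{p+1}$ with couplings $t=(t_0,\dots,t_{p+1})$, and integrate it out. By (\ref{eta}) this gives a factor $e^h$, where
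\begin{align*}
h(x,\bz;t)&=t_0u(x)+\sum_jt_ju(z_j)+F\Big(t_0\eta(x)+\sum_jt_j\eta(z_j)\Big)\\
&=\sum_{\gamma\ne0}t^\gamma h_\gamma(x,\bz).
\end{align*}
Now build a graph with $k$ such vertices attached to $(x,\bz)$, all with couplings $t$, and $k'$ such vertices attached to $(x',\bz)$, all with couplings $t'$. As formal power series in $(t,t')$,
\[
\log Z_G=\log\E_{\bz}\exp\left[k\,h(x,\bz;t)+k'h(x',\bz;t')\right].
\]
Since $h$ has no constant term, the cumulant expansion shows that each Taylor coefficient is a polynomial in $(k,k')$. Its values at all positive integers lie in $\cV$, and hence so do its coefficients. The coefficients of $k\,t^\gamma$ and of $kk'\,t^\gamma t'^\gamma$ are
\[
\E_{\bz}h_\gamma(x,\bz)\qquad\text{and}\qquad C_\gamma(x,x')=\operatorname{Cov}_{\bz}\big(h_\gamma(x,\bz),h_\gamma(x',\bz)\big).
\]
Both therefore belong to $\cV$.

For $|\gamma|\ge2$, the function $h_\gamma$ is a polynomial in $\eta(x)$ and the $\eta(z_j)$. We can write it as a finite sum
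\[
h_\gamma(x,\bz)=\E_{\bz}h_\gamma(x,\bz)+\sum_l\alpha_l(x)\beta_l(\bz),
\]
with centered orthonormal $\beta_l$. Then $C_\gamma=\sum_l\alpha_l\otimes\alpha_l$ is an operator of finite rank whose range is spanned by the $\alpha_l$. By (\ref{dimV}), finitely many $C_\gamma$ span all the others, so all these ranges lie in one finite-dimensional space. Adding the means $\E_{\bz}h_\gamma$, we obtain a finite-dimensional space that contains $h_\gamma(\cdot\,,\bz)$ for all $|\gamma|\ge2$ and almost every $\bz$.

Fix such a $\bz$ for which the vectors $v_j=\eta(z_j)$ form a basis. For $|\gamma|=n\ge2$, Taylor's formula gives
\[
h_\gamma(x,\bz)=\Big(\prod_{j\ge1}\frac{\partial_{v_j}^{\gamma_j}}{\gamma_j!}\,F_n\Big)(\eta(x)).
\]
The polynomials on the right span $F_n$ and all its derivatives. The term $F_1$ adds only affine functions.
\end{proof}

\subsection{Separating the finite and the Gaussian part}
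\begin{proof}[Proof of Theorem \ref{thmB}]
Define two subspaces of $\R^p$ by
\begin{align*}
\mathcal F&=\{c:\ c\cdot\xi\text{ takes finitely many values outside a null set}\},\\
\mathcal G&=\{v:\ v^TK^{-1}c=0\text{ for all }c\in\mathcal F\}.
\end{align*}
Their dimensions add up to $p$.

Let $v\in\mathcal G$. We claim that some power of the directional derivative $\partial_{(v,0)}$ annihilates $\cN$. If not, Lemma \ref{dual} in the appendix gives a vector $\zeta=(\zeta',\zeta_0)\in\mathbb C^{p+1}$ with $v\cdot\zeta'\ne0$, such that all powers $(\zeta\cdot s)^n$ lie in the complex span of $\cN$. By Lemma \ref{restrict}, the powers of the function
\[
\zeta\cdot\eta(x)=(K\zeta')\cdot\xi(x)+\zeta_0
\]
are linearly dependent. This function is thus almost everywhere a root of one nonzero polynomial. So the real and imaginary parts of $K\zeta'$ lie in $\mathcal F$. It follows that $v\cdot\zeta'=v^TK^{-1}(K\zeta')=0$, a contradiction.

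By the claim, $v\cdot\xi$ has a polynomial cumulant generating function under $e^{s\cdot\chi}\nu$, for all $s$ in a ball on which the series for $F$ converges absolutely. Marcinkiewicz's theorem \cite{Marc} states that a characteristic function of the form $\exp(\text{polynomial})$ is that of a possibly degenerate Gaussian. Hence the variables $v\cdot\xi$ with $v\in\mathcal G$ are jointly Gaussian under each of these measures.

A Gaussian variable with finitely many values is constant, so $\mathcal F\cap\mathcal G=0$ and $\R^p=\mathcal F\oplus\mathcal G$. Let the rows of a matrix $B$ be a basis of $\mathcal F$ followed by a basis of $\mathcal G$, and write $B\xi=(a,g)$. In these coordinates $\bar U$ has the matrix $(BK^{-1}B^T)^{-1}$, which is block diagonal by the definition of $\mathcal G$. After numbering the finitely many values of the vector $a$, this is (\ref{formB}).

It remains to prove independence. Fix a small $\tau$, and let $\E$ refer to $e^{\tau u}\nu$. For small $c$, the law of $g$ under $e^{\tau u+c\cdot a}\nu$ is a nondegenerate Gaussian. It is also a mixture of the finitely many conditional laws of $g$ given $a$, which do not depend on $c$. Distinct nondegenerate Gaussian laws are linearly independent \cite{YS}. So only finitely many of them occur, and by continuity in $c$ only one. Thus
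\[
\E\left[e^{c\cdot a}f(g)\right]=\E\left[e^{c\cdot a}\right]\,\E f(g)
\]
for all bounded measurable $f$ and all small $c$. Distinct exponentials in $c$ are linearly independent, so $a$ and $g$ are independent. This proves (ii), and the converse was shown in Section \ref{suff}.
\end{proof}

\section{Nonlinear models: consequences for EP and loop corrections}
\subsection{Nonlinear single-variable potentials}
For $U(x,x')=xx'$ we have $p\le1$, so one of $\mathcal F$ and $\mathcal G$ is the whole space. In setting (B), a bounded number of parameters therefore suffices exactly when $\nu$ is Gaussian or has finite support. For the models that \cite{WK} compares with EP, a direct argument gives a linear bound on sparse graphs.

\begin{proposition}
Let $U(x,x')=xx'$ and $\nu(dx)\propto\exp[-(x-\mu)^2/(2s)-V(x)]\,dx$ with $s>0$. Suppose that $V:\R\to\R$ is measurable, bounded below, and not almost everywhere equal to a polynomial of degree at most two. For every $n$ there is a tree with $2n$ vertices and maximum degree at most three in which a single-variable marginal needs at least $n$ parameters, as $J$ ranges over any sufficiently small neighborhood of $0$.
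\end{proposition}
\begin{proof}
The cumulant generating function $F$ of $\nu$ is not a polynomial, by Marcinkiewicz's theorem. Take a path of $n$ vertices with a small coupling $t\ne0$, and attach a leaf to the $k$-th vertex with a small coupling $J_k$. The messages along the path satisfy
\[
m_1(x)=e^{F(J_1x)},\qquad m_{k+1}(x)=e^{F(J_{k+1}x)}\int e^{txz}m_k(z)\,\nu(dz).
\]
The integral preserves the rank, by uniqueness of the Laplace transform. The functions $\partial_JF(Jx)$, for $J$ in any interval around $0$, span an infinite-dimensional space, since their Taylor coefficients in $J$ include nonzero multiples of infinitely many monomials. So each $J_k$ can be chosen to raise the rank, and Lemma \ref{rank} applies.
\end{proof}

In these models, then, no fixed number of additional cumulants or mixture components, chosen continuously in the couplings, represents all cavity distributions exactly. This holds however small the nonlinearity is.

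\subsection{Nonlinear pair potentials}
\begin{corollary}
Consider setting (A).
\begin{itemize}
\item[(a)] If $X$ is compact, a bounded number of parameters suffices only if $U(x,x')=u(x)+u(x')$, that is, only if the variables are independent.
\item[(b)] If $X=\R$ and $U(x,x')=-\varphi(x-x')$ with $\varphi$ nonconstant, a bounded number of parameters suffices only if $\varphi$ is quadratic and $\nu$ is Gaussian.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), the Gaussian vector $g$ is bounded and hence constant.

In (b), equation (\ref{formA}) shows that the translates of $\varphi$ span a finite-dimensional space. A continuous function with this property is an exponential polynomial \cite{AK}. The map $g$ of Proposition \ref{key} is then a smooth curve that carries a nondegenerate Gaussian law, so $r\le1$. If $r=0$, then $\varphi$ is affine and even, hence constant, which is excluded.

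For $r=1$ we have $\varphi''(x-x')=Mg'(x)g'(x')$ with $M\ne0$. Setting $x=x'$ shows that $g'$ is constant. So $g$ is affine, and $\varphi$ and $u$ are quadratic. Since $e^u\nu$ is Gaussian, so is $\nu$.
\end{proof}

Part (a) covers angles and rotations. Part (b) covers the absolute value, Huber and Student potentials used in vision. The Huber and Student potentials are smooth in our sense. They are also injective, because $e^{-\varphi}$ is integrable and its Fourier transform is nonzero on a dense set. For them the obstruction thus appears already on trees of degree three.

\section{Discussion}
We have shown that, in the two settings considered, the finite parameterization that makes the Gaussian loop corrections of \cite{WK} exact characterizes Gaussian models, up to the reductions described above and, in setting (B), an independent finite-state factor. With fixed potentials, the reason is that a second difference of the local free energy is nonnegative and lies in the span of the logarithmic messages, which forces it to be constant. With varying couplings, loops supply the information that observations would otherwise provide.

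The restrictions on the degree cannot simply be dropped. In setting (A), the potential $\psi(x,x')=2+xx'$ on $(-1,1)$ is smooth and does not reduce to a Gaussian model. Yet on trees of degree three every root density with respect to $\nu$ is a polynomial of degree at most three. Some condition such as injectivity is therefore needed.

In setting (B), take the uniform measure on $\{\pm1\}\times[0,1]$ and $U((a,t),(a',t'))=at'+a't$. This model violates (ii), because the range of $\bar U$ contains the bounded function $t-1/2$, which takes infinitely many values. On graphs of bounded degree, however, its pair densities are combinations of boundedly many exponentials, which are determined by the adjacent couplings. In both examples the interaction passes through finitely many states on each edge. We have not classified all such models at bounded degree, nor treated potentials with zeros or factors of more than two variables.

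Finally, the theorems concern exact representations and, through Lemma \ref{rank}, the limit of high precision. They leave room for EP and loop corrected BP to be accurate on nonlinear models. How quickly the best attainable error decreases with the number of parameters remains open.

\appendix
\section{Two auxiliary lemmas}
\begin{lemma}\label{gap}
Let $Y$ be a real random variable that is bounded below and whose support is an interval. If $\log\E e^{\lambda Y}$ agrees near $\lambda=0$ with an exponential polynomial, then $Y$ is constant.
\end{lemma}
\begin{proof}
Shift $Y$ so that the minimum of its support is $0$. The function $\log\E e^{-\lambda Y}$ is analytic for $\lambda>0$, so it is an exponential polynomial on that whole half-line. The same is true of minus its derivative,
\[
\rho(\lambda)=\frac{\E[Ye^{-\lambda Y}]}{\E[e^{-\lambda Y}]}.
\]
For every $\epsilon>0$ we have
\[
0\le\rho(\lambda)\le2\epsilon+\frac{\sup_{t\ge2\epsilon}te^{-\lambda t}}{e^{-\lambda\epsilon}\Pr(Y\le\epsilon)},
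\]
and so $\rho(\lambda)\to0$ as $\lambda\to\infty$.

The leading part of a nonzero exponential polynomial is $\lambda^de^{\alpha\lambda}$ times a nonzero trigonometric sum, and such a sum does not tend to zero. Hence either $\rho=0$ or $\alpha<0$. In both cases
\[
\E[Ye^{-\lambda Y}]\le\rho(\lambda)=O(e^{-2\beta\lambda})
\]
for some $\beta>0$. This implies $\Pr(0<Y\le\beta)=0$. The support is an interval containing $0$, so it equals $\{0\}$.
\end{proof}

The second lemma is a consequence of Macaulay's theory of inverse systems \cite{Mac}. We include its short proof.

\begin{lemma}\label{dual}
Let $\cN$ be a complex vector space of polynomials in $s\in\mathbb C^d$ that is spanned by homogeneous polynomials and is closed under differentiation. Suppose that no power of $\partial_v$ annihilates $\cN$. Then there is a $\zeta\in\mathbb C^d$ with $v\cdot\zeta\ne0$ such that $(\zeta\cdot s)^n\in\cN$ for all $n\ge0$.
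\end{lemma}
\begin{proof}
Let $I$ be the ideal of polynomials $Q$ with $Q(\partial)\cN=0$. No power of the linear form $\zeta\mapsto v\cdot\zeta$ belongs to $I$. By Hilbert's Nullstellensatz, $I$ has a common zero $\zeta$ with $v\cdot\zeta\ne0$.

Let $\cN_n$ be the homogeneous part of $\cN$ of degree $n$, and let $Q$ be homogeneous of degree $n$ with $Q(\partial)\cN_n=0$. If $P\in\cN_l$ with $l\ge n$, every derivative of $P$ of order $l-n$ lies in $\cN_n$. So all derivatives of order $l-n$ of the homogeneous polynomial $Q(\partial)P$ vanish, and $Q(\partial)P=0$. For $l<n$ this is trivial. Thus $Q\in I$, and
\[
Q(\partial)(\zeta\cdot s)^n=n!\,Q(\zeta)=0.
\]
The pairing $(Q,P)\mapsto Q(\partial)P$ between homogeneous polynomials of degree $n$ is nondegenerate. It follows that $(\zeta\cdot s)^n\in\cN_n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{WF} Y. Weiss and W. T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. \emph{Neural Computation} 13, 2001.
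\bibitem{Minka} T. Minka. Expectation propagation for approximate Bayesian inference. \emph{Proc. UAI}, 2001.
\bibitem{NBP} E. Sudderth, A. Ihler, W. Freeman and A. Willsky. Nonparametric belief propagation. \emph{Proc. CVPR}, 2003.
\bibitem{MR} A. Montanari and T. Rizzo. How to compute loop corrections to the Bethe approximation. \emph{J. Stat. Mech.}, P10011, 2005.
\bibitem{MK} J. Mooij and B. Kappen. Loop corrections for approximate inference. arXiv:cs/0612030, 2006.
\bibitem{WK} B. Wemmenhove and B. Kappen. Loop corrections for message passing algorithms in continuous variable models. arXiv:0705.4566, 2007.
\bibitem{Koopman} B. O. Koopman. On distributions admitting a sufficient statistic. \emph{Trans. Amer. Math. Soc.} 39, 1936.
\bibitem{BNP} O. Barndorff-Nielsen and K. Pedersen. Sufficient data reduction and exponential families. \emph{Math. Scand.} 22, 1968.
\bibitem{Sawitzki} G. Sawitzki. Finite dimensional filter systems in discrete time. \emph{Stochastics} 5, 1981.
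\bibitem{FR} M. Ferrante and W. J. Runggaldier. On necessary conditions for the existence of finite-dimensional filters in discrete time. \emph{Systems Control Lett.} 14, 1990.
\bibitem{AS} B. C. Arnold and D. J. Strauss. Bivariate distributions with conditionals in prescribed exponential families. \emph{J. Roy. Statist. Soc. B} 53, 1991.
\bibitem{Benes} V. E. Bene\v{s}. Exact finite-dimensional filters for certain diffusions with nonlinear drift. \emph{Stochastics} 5, 1981.
\bibitem{FLS} M. Freedman, L. Lov\'asz and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer. Math. Soc.} 20, 2007.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{Marc} J. Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 1939.
\bibitem{YS} S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 1968.
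\bibitem{AK} P. M. Anselone and J. Korevaar. Translation invariant subspaces of finite dimension. \emph{Proc. Amer. Math. Soc.} 15, 1964.
\bibitem{Mac} F. S. Macaulay. \emph{The Algebraic Theory of Modular Systems}. Cambridge University Press, 1916.
\end{thebibliography}
\end{document}
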